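# On the Worst-Case Gain of Locally Optimal Two-Step and Multi-Step Adaptation Algorithms

Claude

*Autonomous unpublished manuscript*

Adaptation algorithms whose nonrandom coefficients minimize the mean square deviation at every step are compared by their worst-case convergence speeds. For quadratic functionals with unbiased gradient noise of any positive relative level, the speed of the two-step algorithm is found exactly; it is less than twice that of the one-step algorithm. For smooth strongly convex functionals with exact gradients, the gain of the $k$-step algorithm is found for every fixed $k$ in the limit of large condition number; it equals $(1+\sqrt2)/2$ for $k=2$ and stays below $1.32$.

## 1. INTRODUCTION

The minimum $w^*$ of a functional $J(w)$ is to be found from estimates $s[n]$ of the gradients $\nabla J(w[n-1])$. Fritzsch [1] considered the two-step algorithm

$$w[n]=w[n-1]+r_1[n]\,(w[n-1]-w[n-2])-\gamma[n]\,s[n] \tag{1.1}$$

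and judged it by the criterion of Albert and Gardner [2], which requires

$$E\,|w[n]-w^*|^2 \tag{1.2}$$

to be minimized step by step. He concluded that in some cases the term with $r_1[n]$ improves on the optimal one-step algorithm. His comparison concerns a single step and leaves open how much is gained over a whole run. We answer this question for the algorithm in which both coefficients are chosen by (1.2).

For a quadratic functional with condition number $\kappa$ and exact gradients, this algorithm is the minimal error version of the conjugate gradient method. It then gains a factor of order $\sqrt\kappa$. Goujaud, Taylor and Dieuleveut [3] give its coefficients in computable form and leave nonquadratic functionals for future work. For smooth strongly convex functionals and *constant* coefficients the gain is bounded [4], and Hernanz [5] has shown that its best value tends to 4. Kuruzov, Dorofeev and Gasnikov [6] construct slow trajectories for algorithms which minimize $J$ itself over a subspace.

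With noise, Wu et al. [7] have demonstrated numerically that stepwise optimal coefficients can be poor, and Kidambi et al. [8] give a lower bound for constant coefficients. Conjugate gradients with a wrong starting direction or with inexact preconditioning are studied in [9], [10], [11]. These works do not determine the worst-case speed under (1.2) for noisy gradients or nonquadratic functionals.

The purpose of this paper is to show that either of these two departures reduces the gain from order $\sqrt\kappa$ to a constant, and to compute the constant in both cases. Each upper bound on the error is matched by an example.

## 2. LOCALLY OPTIMAL MULTI-STEP ALGORITHMS

Let $\kappa=L/\mu>1$. The class $\mathcal F_\kappa$ consists of the $\mu$-strongly convex functionals with $L$-Lipschitz gradient on Euclidean spaces of any finite dimension. We write

$$v_n=w[n]-w^*,\qquad d_n=v_n-v_{n+1},\qquad g_n=\nabla J(w[n]),\qquad s_n=s[n+1]=g_n+\xi_n .$$

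The noise is said to have *level* $\sigma$ if

$$E\{\xi_n\mid \text{past}\}=0,\qquad E\{|\xi_n|^2\mid\text{past}\}\le\sigma^2|g_n|^2 . \tag{2.1}$$

Its distribution may vary with time. The locally optimal $k$-step algorithm $\mathcal A_k$ is

$$w[n]=w[n-1]+\sum_{j=1}^{k-1}r_j[n]\,(w[n-j]-w[n-j-1])-\gamma[n]\,s[n], \tag{2.2}$$

where the real numbers $\gamma[n]$, $r_j[n]$ minimize (1.2). As in [1], the optimal coefficients may depend on $w^*$. The algorithm starts at rest: $w[0]$ is nonrandom and $w[j]=w[0]$ for $j<0$.

Put $\langle a,b\rangle=E\,a^{\mathrm T}b$, $\|a\|^2=\langle a,a\rangle$ and $V_n=\|v_n\|^2$. For this scalar product, $d_n$ is the orthogonal projection of $v_n$ on the span of $s_n,d_{n-1},\dots,d_{n-k+1}$. Applying this at times $n$ and $n-1$ gives

$$v_{n+1}\perp s_n,d_n,\dots,d_{n-k+1};\qquad d_n\perp d_{n-1},\dots,d_{n-k+1};\qquad V_n=V_{n+1}+\|d_n\|^2. \tag{2.3}$$

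On a given class of problems, the *convergence factor* and the *gain* of $\mathcal A_k$ are

$$\theta_k=\limsup_{n\to\infty}\Big(\sup\frac{V_n}{V_0}\Big)^{1/n},\qquad G_k=\frac{1-\theta_k}{1-\theta_1}. \tag{2.4}$$

The supremum is over the functionals, starting points and noises of the class. The work has three parts:

1) finding $\theta_2$ for quadratic functionals, for all $\kappa>1$ and $\sigma>0$;

2) finding $\theta_k$ on $\mathcal F_\kappa$ for $\sigma=0$, to first order in $1/\kappa$;

3) comparing these factors with $\theta_1$.

## 3. QUADRATIC FUNCTIONALS WITH NOISY GRADIENTS

In this section $g_n=Hv_n$, where $H$ is symmetric with spectrum in $[\mu,L]$. Put

$$K=\frac{(\kappa+1)^2}{4\kappa},\qquad h^*=\frac{2L\mu}{L+\mu}.$$

For $\sigma>0$ define $\tau\in(0,1)$, $Z^*$ and $\theta$ by

$$\frac{1-\tau}{\tau(1+\tau)}=\frac{\sigma^2K}{K-1},\qquad Z^*=\frac{K-1}{\tau(1+\tau)},\qquad \theta=\frac{Z^*}{1+Z^*}. \tag{3.1}$$

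Thus $\sigma^2K=(1-\tau)Z^*$. While $V_n>0$ we have $\langle s_n,v_n\rangle>0$, hence $d_n\ne0$, and we use the quantities

$$h_n=\frac{\langle g_n,v_n\rangle}{V_n},\qquad W_n=\frac{\|g_n\|^2}{h_n^2V_n},\qquad Y_n=\frac{\|\xi_n\|^2}{h_n^2V_n},$$

$$Z_n=\frac{V_{n+1}}{\|d_n\|^2},\qquad t_n=-\frac{\langle g_n,d_{n-1}\rangle}{h_nV_n},\qquad f_n=\frac{d_n}{\|d_n\|^2}.$$

Then $V_{n+1}/V_n=Z_n/(1+Z_n)$. Define $\zeta_n\in(-1,1)$ by $1+\zeta_n=h^*/h_n$. The inequality $(H-\mu)(L-H)\ge0$ and (2.1) give

$$W_n\le K(1-\zeta_n^2),\qquad Y_n\le\sigma^2W_n. \tag{3.2}$$

**Lemma 1.** For $\mathcal A_2$, with the terms containing $t_0=0$ omitted,

$$1+Z_n=W_n+Y_n-t_n^2Z_{n-1},\qquad f_n=\frac{s_n}{h_nV_n}+t_nf_{n-1}, \tag{3.3}$$

and, if $V_{n+1}>0$,

$$t_{n+1}Z_n=Z_n-Y_n\,h_n/h_{n+1}. \tag{3.4}$$

For $\mathcal A_1$, (3.3) holds with $t_n$ replaced by $0$.

**Proof.** The component of $s_n$ orthogonal to $d_{n-1}$ is $s'=s_n+t_nh_nV_nf_{n-1}$; for $\mathcal A_1$ take $s'=s_n$. Since $v_n\perp d_{n-1},\xi_n$, we have $d_n=\gamma s'$ with

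$$\gamma=\frac{h_nV_n}{\|s'\|^2}=\frac{\|d_n\|^2}{h_nV_n}.$$

Together with $\|s'\|^2=\|g_n\|^2+\|\xi_n\|^2-t_n^2h_n^2V_nZ_{n-1}$, this gives (3.3). The symmetry of $H$ and $v_{n+1}\perp s_n$ imply

$$\langle g_{n+1},v_n\rangle=\langle g_n,v_{n+1}\rangle=-\langle\xi_n,v_{n+1}\rangle=\gamma\|\xi_n\|^2=h_nY_n\|d_n\|^2 .$$

Subtracting $\langle g_{n+1},v_{n+1}\rangle=h_{n+1}V_{n+1}$ yields (3.4).

**Theorem 1.** Let $\kappa>1$ and $\sigma>0$. There is a constant $M=M(\kappa,\sigma)$ such that $\mathcal A_2$ satisfies $V_N\le M\theta^NV_0$ for all $N$, every quadratic $J\in\mathcal F_\kappa$ and every noise of level $\sigma$.

**Proof.** We may assume $V_N>0$. For $n<N$, use $t_{n+1}^2\ge2\tau t_{n+1}-\tau^2$ in (3.3) at time $n+1$, and then (3.4) and (3.2). The result is

$$1+Z_{n+1}+(2\tau-\tau^2)Z_n\le(1+\sigma^2)K(1-\zeta_{n+1}^2)+2\tau\sigma^2K(1-\zeta_n)(1+\zeta_{n+1}).$$

By (3.1), $\tau\sigma^2\le\min(1,\sigma^2)$, so $2\tau\sigma^2\le1+\sigma^2$. We also have $-2\zeta_n\zeta_{n+1}\le\zeta_n^2+\zeta_{n+1}^2$ and

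$$K-1+(1+2\tau)\sigma^2K=(1+2\tau-\tau^2)Z^*.$$

With $\varphi_n=\tau\sigma^2K(\zeta_n^2-2\zeta_n)$ it follows that

$$Z_{n+1}+(2\tau-\tau^2)Z_n\le(1+2\tau-\tau^2)Z^*+\varphi_n-\varphi_{n+1}. \tag{3.5}$$

Here $|\varphi_n|\le3K$ and $0\le Z_n\le(1+\sigma^2)K$. Summation gives $\sum_{n<N}(Z_n-Z^*)\le C(\kappa,\sigma)$. The function $\log(Z/(1+Z))$ is concave, so it lies below its tangent at $Z^*$. Hence

$$\log\frac{V_N}{V_0}\le N\log\theta+\frac{C(\kappa,\sigma)}{Z^*(1+Z^*)},$$

q.e.d.

For the matching example take $H=\operatorname{diag}(\lambda_1,\lambda_2)=\operatorname{diag}(\mu,L)$ and

$$\xi_n=\pm|g_n|\,(\sigma_{n1},\sigma_{n2})^{\mathrm T},\qquad \sigma_{n1}^2+\sigma_{n2}^2\le\sigma^2, \tag{3.6}$$

with independent fair signs and nonrandom $\sigma_{ni}$. A superscript $(i)$ denotes the $i$-th coordinate. The numbers $Y_n^{(i)}=\sigma_{ni}^2W_n$ have sum $Y_n$. They can be prescribed freely, subject to $Y_n^{(i)}\ge0$ and $Y_n\le\sigma^2W_n$.

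The *state* at time $n$ consists of the two triples

$$S_n^{(i)}=\Big(\|v_n^{(i)}\|^2/V_n,\ \ \langle v_n^{(i)},f_{n-1}^{(i)}\rangle,\ \ V_n\|f_{n-1}^{(i)}\|^2\Big).$$

It determines $h_n$, $W_n$, $Z_{n-1}$ and $t_n$. For a number $h\in(\mu,L)$ put

$$p_1=\frac{L-h}{L-\mu},\quad p_2=\frac{h-\mu}{L-\mu},\quad D=\frac{(L-h)(h-\mu)}{h^2},\quad \omega_1=\frac h{L-h},\quad\omega_2=-\frac h{h-\mu},$$

and $e=-\omega_1-\omega_2-2$. The equality $h_n=h$ means that $\|v_n^{(i)}\|^2=p_iV_n$, and then $W_n=1+D$. One checks directly that

$$\frac{\lambda_i}{h}=1-\omega_iD,\quad \sum_ip_i\omega_i=0,\quad\sum_ip_i\lambda_i\omega_i=-h,\quad\omega_i^2=\frac1D-(2+e)\,\omega_i. \tag{3.7}$$

The number $e$ decreases with $h$. At $h=h^*$ we have $e=0$ and $D=K-1$.

**Lemma 2.** Let $h_{n-1}=h_n=h$, and put $T_j=Z_j-Y_j$ and $B_j=T_j(2Y_j-eT_j)$. Then

$$S_n^{(i)}=p_i\big(1,\ \omega_iT_{n-1},\ Z_{n-1}(1-2\omega_iT_{n-1})\big),\qquad t_n=\frac{T_{n-1}}{Z_{n-1}},\qquad T_n=D-t_nT_{n-1}. \tag{3.8}$$

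For given $Y_n>0$, we have $h_{n+1}=h$ if and only if

$$Y_n^{(i)}=p_i\big[Y_n-\omega_i(B_n-t_n^2B_{n-1})\big]. \tag{3.9}$$

For $n=0$ and $h_0=h$, (3.9) holds with $t_0=0$ and $T_0=D$.

**Proof.** The formulas for $t_n$ and $T_n$ are (3.4) and (3.3). The two numbers $\langle v_n^{(i)},f_{n-1}^{(i)}\rangle$ have sum $0$, and their sum with weights $\lambda_i$ is $-hT_{n-1}$. By (3.7) they equal $p_i\omega_iT_{n-1}$. The third entry of the state follows from

$$\|v_n^{(i)}+d_{n-1}^{(i)}\|^2-\|v_n^{(i)}\|^2=p_i\|d_{n-1}\|^2 .$$

The rest of the proof uses the past only through (3.8). Put $U=t_nT_{n-1}=t_n^2Z_{n-1}=D-T_n$. From (3.3) and (3.7),

$$\langle v_n^{(i)},f_n^{(i)}\rangle=p_i(1-\omega_iT_n),$$

$$V_n\|f_n^{(i)}\|^2=Y_n^{(i)}+p_i\big[(1-\omega_iT_n)^2-\omega_i^2U^2+U(1-2\omega_iT_{n-1})\big].$$

The condition $h_{n+1}=h$ reads $\|v_n^{(i)}\|^2-\|v_n^{(i)}-d_n^{(i)}\|^2=p_i\|d_n\|^2$, that is,

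$$V_n\|f_n^{(i)}\|^2=p_i(1+Z_n)(1-2\omega_iT_n).$$

It is therefore equivalent to

$$Y_n^{(i)}/p_i=Z_n-U-2\omega_i(Z_nT_n-UT_{n-1})-\omega_i^2(T_n^2-U^2).$$

Substituting for $\omega_i^2$ from (3.7) and using $T_n+U=D$ gives (3.9).

**Theorem 2.** Let $\kappa>1$ and $\sigma>0$. For $H=\operatorname{diag}(\mu,L)$ there are a starting point and a noise of the form (3.6) such that, under $\mathcal A_2$, the ratio $V_n/\theta^n$ has a positive limit.

**Proof.** The noise acts in two phases.

*First phase.* Choose $h<h^*$ with $0<e\le2\sigma^2$, and a starting point with $h_0=h$. Put $Y_n=eT_n/2$, where $T_n$ is known in advance from (3.8). Then $B_n=0$, so the choice $Y_n^{(i)}=p_iY_n$ keeps $h_n=h$. We obtain

$$T_0=D,\qquad T_n=D-\frac{T_{n-1}}{1+e/2}.$$

Thus $0<T_n\le D$, so the noise is admissible, and $T_n\to D(2+e)/(4+e)$.

Let $S^0$ be the state (3.8) with $h=h^*$ and $T_{n-1}=Z_{n-1}=(K-1)/2$. By taking $h$ near $h^*$ and then $n_0$ large, we bring $S_{n_0}$ as near to $S^0$ as we wish.

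*Second phase.* For $n\ge n_0$ put $Y_n=\sigma^2W_n$ and require $h_{n+1}=h^*$. The coefficients of the step depend on the noise only through the total $Y_n$. The number $Y_n^{(i)}$ enters $\|v_{n+1}^{(i)}\|^2/V_n$ linearly, with coefficient $(1+Z_n)^{-2}$. So the requirement determines two real numbers $Y_n^{(i)}$ with sum $Y_n$. These numbers and the next state depend continuously on $S_n$, as long as $Z_{n-1},Z_n>0$. We must show that they are nonnegative.

From now on $D=K-1$, $e=0$ and $Y=\sigma^2K$. Suppose first that $S_{n_0}=S^0$. Then (3.8) and (3.9) apply, with $B_{n_0-1}=0$ and

$$T_{n_0}=\frac D2,\qquad T_{n+1}=\Psi(T_n),\qquad\Psi(T)=D-\frac{T^2}{T+Y}.$$

The map $\Psi$ is a decreasing strict contraction of $[0,D]$. Its fixed point is $T^*=D/(1+\tau)>D/2$. Hence $0<T_n\le\bar T=\Psi(D/2)$ for all $n\ge n_0$.

We have $Y_n^{(1)}>0$, because $B_{n-1}\ge0$ and $\omega_1B_n\le2\omega_1DY=(1-1/\kappa)Y$.

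Since $\omega_2<0$, we have $Y_n^{(2)}>0$ whenever $B_n\ge t_n^2B_{n-1}$. This is clear for $n=n_0$. For $n>n_0$,

$$B_n-t_n^2B_{n-1}=2Y\big(D-\chi(T_{n-1})\big),\qquad\chi(T)=\frac{T^2(2T+Y)}{(T+Y)^2}.$$

The function $\chi$ is increasing. With $y=Y/D$,

$$\frac{\chi(\bar T)}D=\frac{(1+4y)^2(1+5y+2y^2)}{(1+2y)(1+6y+4y^2)^2}<1,$$

because the denominator exceeds the numerator by $y+10y^2+40y^3+80y^4+32y^5$.

Now let $S_{n_0}$ be only sufficiently near $S^0$. By continuity the steps $n_0$ and $n_0+1$ remain admissible, $T^*<T_{n_0+1}<D$, and $\chi(T_{n_0+1})<D$. From time $n_0+2$ on, Lemma 2 applies exactly, and the preceding argument holds with $T_{n_0+1}$ in place of $\bar T$.

Finally, $Z_n=T_n+Y$ tends geometrically to $T^*+Y=Z^*$. Hence $V_n/\theta^n$ has a positive limit, q.e.d.

In formula (4.2) of [1] the step width is optimized conditionally on the current point. Theorem 2 also holds when both coefficients are optimized conditionally on the past, in dimension 6. Give each eigenvalue multiplicity three, and direct $\xi_n^{(i)}$ within its eigenspace orthogonally to $v_n^{(i)}$ and $d_{n-1}^{(i)}$. By induction the scalar products of these vectors are nonrandom. The conditional and unconditional coefficients therefore coincide.

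## 4. STRONGLY CONVEX FUNCTIONALS WITH EXACT GRADIENTS

In this section $\sigma=0$ and $k\ge2$. We normalize $L=1$, $\mu=\varepsilon=1/\kappa$, $w^*=0$ and $J(0)=0$. Every $J\in\mathcal F_\kappa$ satisfies, for all $w,w'$ (Nesterov [12], Theorems 2.1.5 and 2.1.12),

$$J(w')\ge J(w)+\nabla J(w)^{\mathrm T}(w'-w)+\tfrac12|\nabla J(w')-\nabla J(w)|^2, \tag{4.1}$$

$$\varepsilon|w|^2+|\nabla J(w)|^2\le(1+\varepsilon)\nabla J(w)^{\mathrm T}w . \tag{4.2}$$

For $0\le\alpha\le1$ define $q\in[0,1)$ by $\alpha=2q/(1-q)^2$, and put

$$m_k(\alpha)=\frac12-\frac{1+2\alpha-\alpha^2}{4\sqrt{1+2\alpha}}\cdot\frac{1-q^k}{1+q^k},\qquad m_k=\min_{0\le\alpha\le1}m_k(\alpha). \tag{4.3}$$

Since $1+2\alpha-\alpha^2\le\min(2,1+2\alpha)\le\sqrt{2(1+2\alpha)}$, we have $m_k>1/8$.

**Theorem 3.** For exact gradients and every $J\in\mathcal F_\kappa$, the algorithm $\mathcal A_k$ satisfies

$$V_n\le10\Big(1-\frac1{m_k\kappa+17}\Big)^nV_0 .$$

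**Proof.** We sum (4.1) for consecutive iterates with exponential weights, a device of Lessard, Recht and Packard [13], and then exploit the orthogonality (2.3).

Put $m'=m_k+17\varepsilon$, $\delta=\varepsilon/m'$ and $b=(1-\delta)^{-1/2}$. Then $\delta\le1/17$ and $b-1\le\delta\le8\varepsilon$. Fix $N$. Let $\tilde g_n=b^ng_n$ and $\tilde d_n=b^nd_n$ for $0\le n\le N$, and let both vanish for all other $n$. Put

$$S=\sum_n|\tilde d_n|^2,\qquad \Sigma_0=\sum_{n=0}^Nb^{2n}V_n,$$

$$\Sigma_1=\sum_n\tilde g_n^{\mathrm T}(\tilde d_n-\tilde g_n),\qquad\Sigma_2=\sum_n\tilde g_n^{\mathrm T}(\tilde d_{n-1}+\tilde g_n-\tilde g_{n-1}).$$

By (2.3), $g_n^{\mathrm T}v_n=g_n^{\mathrm T}d_n$. Let $\Phi_n=b^{2n}(J(v_n)-\frac12|g_n|^2)$. Applying (4.1) to $v_n$ and $0$ in both orders gives

$$0\le\Phi_n\le\tilde g_n^{\mathrm T}(\tilde d_n-\tilde g_n)\le\tfrac14|\tilde d_n|^2 .$$

In particular $|g_n|\le|d_n|$, and (4.2) yields

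$$\varepsilon\Sigma_0\le\Sigma_1+\varepsilon S. \tag{4.4}$$

For $1\le n\le N$, inequality (4.1) with $w=v_n$, $w'=v_{n-1}$, multiplied by $b^{2n-1}$, reads

$$\tilde g_n^{\mathrm T}(\tilde d_{n-1}+b^{-1}\tilde g_n-\tilde g_{n-1})\le b\,\Phi_{n-1}-b^{-1}\Phi_n .$$

We sum these inequalities and use $\Phi_0+|g_0|^2\le V_0$. This gives

$$\Sigma_2\le V_0+\big[\tfrac14(b-b^{-1})+1-b^{-1}\big]S\le V_0+16\varepsilon S. \tag{4.5}$$

Next we show that

$$\Sigma_1-\alpha\Sigma_2\le m_k(\alpha)\,S. \tag{4.6}$$

Let $\hat g(\phi)=\sum\tilde g_ne^{in\phi}$, and define $\hat d$ likewise. By Parseval's identity, the left side of (4.6) is the mean over $\phi$ of

$$\operatorname{Re}\big[(1-\alpha e^{i\phi})\,\hat g^{*}\hat d\,\big]-(1+\alpha-\alpha\cos\phi)|\hat g|^2 .$$

Maximization over $\hat g$ bounds this expression by $|\hat d|^2$ times

$$\frac{|1-\alpha e^{i\phi}|^2}{4(1+\alpha-\alpha\cos\phi)}=\frac12-\frac{1+2\alpha-\alpha^2}{4\sqrt{1+2\alpha}}\operatorname{Re}\frac{1+qe^{i\phi}}{1-qe^{i\phi}} .$$

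By (2.3), the probability measure $d\nu=|\hat d|^2d\phi/(2\pi S)$ has vanishing Fourier coefficients of orders $1,\dots,k-1$. Hence

$$F(z)=\int\frac{1+ze^{i\phi}}{1-ze^{i\phi}}\,d\nu$$

has positive real part in the unit disc, and $F(z)=1+O(z^k)$. Schwarz's lemma gives $|F(q)-1|\le q^k|F(q)+1|$. Therefore $\operatorname{Re}F(q)\ge(1-q^k)/(1+q^k)$, which proves (4.6).

For the minimizing $\alpha$, (4.4) to (4.6) give $\varepsilon\Sigma_0\le m'S+V_0$. By (2.3),

$$S=\delta\Sigma_0+b^{-2}V_0-b^{2N}V_{N+1}.$$

The terms with $\Sigma_0$ cancel, and we are left with $b^{2N+2}V_{N+1}\le(1+b^2/m')V_0\le10V_0$, q.e.d.

The example needs two lemmas. The first is a form of the interpolation theorem of Taylor, Hendrickx and Glineur [14]. We include the proof because our family of points is infinite.

**Lemma 3.** For a bounded family of pairs of vectors $(z_i,g_i)$ put $u_i=g_i-\varepsilon z_i$ and $y_i=z_i-g_i$. Suppose that

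$$u_i^{\mathrm T}y_i\ge0,\qquad2u_i^{\mathrm T}y_j\le u_i^{\mathrm T}y_i+u_j^{\mathrm T}y_j\qquad\text{for all }i,j. \tag{4.7}$$

Then some $J\in\mathcal F_\kappa$ with minimum at $0$ has $\nabla J(z_i)=g_i$ for all $i$.

**Proof.** The convex function

$$\psi(y)=\max\Big\{0,\ \sup_i\big(u_i^{\mathrm T}y-\tfrac12u_i^{\mathrm T}y_i\big)\Big\}$$

vanishes at $0$ and has the subgradient $u_j$ at $y_j$. Its Moreau envelope $\psi_1(x)=\min_y[\psi(y)+\frac12|x-y|^2]$ is convex, is minimal at $0$, and has a 1-Lipschitz gradient. This gradient equals $u_j$ at $u_j+y_j=(1-\varepsilon)z_j$. Take

$$J(w)=\frac\varepsilon2|w|^2+\frac{\psi_1((1-\varepsilon)w)}{1-\varepsilon}.$$

For a real sequence with $a_{i+k}=-a_i$ put

$$R_l=\sum_{i=0}^{k-1}a_ia_{i+l},\qquad P_l=a_0+\dots+a_l-R_l\quad(l\ge0).$$

Then $R_{-l}=R_l$ and $R_{l+k}=-R_l$. The sequence $P$ has period $2k$, and we extend it to all integers.

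**Lemma 4.** For every $m<m_k$ there is such a sequence with $a_0>0$, $P_0>m$, and $P_l<P_0$ for $0<l<2k$.

**Proof.** Let $(\mathcal La)_i=2(1+\alpha)a_i-\alpha(a_{i-1}+a_{i+1})$ and $C=2\sqrt{1+2\alpha}\,(1+q^k)$. Define

$$x_i=(q^i-q^{k-i})/C\quad(0\le i\le k),\qquad x_{i+k}=-x_i .$$

Then $x_{-1}=x_1$, $(\mathcal Lx)_0=1$, and $(\mathcal Lx)_i=0$ for $0<i<k$. Put $a_i=x_i-\alpha x_{i-1}$. The values of $\mathcal La$ at $0,1,\dots,k-1$ are $1,-\alpha,0,\dots,0$. Consequently

$$(\mathcal LR)_l=a_{-l}-\alpha a_{1-l}. \tag{4.8}$$

Explicitly, with $c_1=(\alpha-q)/C$ and $c_2=(1-\alpha q)/C$,

$$-a_i=c_1q^{i-1}+c_2q^{k-i}\quad(1\le i\le k), \tag{4.9}$$

and $0<c_1\le c_2$ for $0<\alpha\le1$.

Let $\Delta_l=P_{l-1}-P_l=-a_l+R_l-R_{l-1}$. At $\alpha=0$ we have $\Delta_1=-1/4$. At $\alpha=1$ we have $a_1=-a_0$, and (4.8) with $l=0$ gives $\Delta_1=R_0>0$. Choose $\alpha\in(0,1)$ with $\Delta_1=0$. Then, again by (4.8),

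$$P_0=P_0+\alpha\Delta_1=\tfrac12(a_0-\alpha a_1)=\tfrac12\big[1-(1+2\alpha-\alpha^2)x_0\big]=m_k(\alpha)\ge m_k.$$

For $1\le l\le k-1$, (4.8) and (4.9) give

$$(\mathcal LR)_l=Cc_1c_2\,(q^{k-l-1}-q^{l-1}),$$

which increases with $l$. Hence $(\mathcal L\Delta)_l\ge0$ for $1<l<k$. At the ends, $\Delta_1=0$ and $\Delta_k=a_1-a_k\ge0$. At a negative interior minimum of $\Delta$ we would have $(\mathcal L\Delta)_l\le2\Delta_l<0$. Therefore $P_0\ge P_1\ge\dots\ge P_k$. Moreover, for $1\le l\le k$,

$$P_l-P_{-l}=(c_2-c_1)(1-q^{k-l})(1+q+\dots+q^{l-1})\ge0 .$$

Thus $P_l\le P_0$ for all $l$.

The signs in (4.9) show that $a_0>0$ and that the least period of $a$ is $2k$. So $R_l<R_0$ for $0<l<2k$. Now multiply $a$ by a factor $c$ slightly less than 1. The new value of $P_0-P_l$ is at least $c(1-c)(R_0-R_l)>0$, and $P_0>m$ remains true.

**Theorem 4.** For each $k\ge2$ there is $\beta_k>0$ with the following property. Let $0<m<m_k$ and let $\kappa$ be sufficiently large. Then there are $J\in\mathcal F_\kappa$ on $\mathbb R^{2k}$ and a starting point $w[0]\ne w^*$ for which, with exact gradients, $\mathcal A_k$ satisfies

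$$V_n\ge\beta_k\Big(1-\frac1{m\kappa}\Big)^nV_0\qquad\text{for all }n,$$

whereas each of $\mathcal A_1,\dots,\mathcal A_{k-1}$ reaches $w^*$ in $k+1$ steps.

**Proof.** The trajectory consists of an initial segment and a shrinking cycle. Cycles are used for constant coefficients in [4] and [5], and the same division into two parts occurs in [6].

*The cycle.* Put $\delta=\varepsilon/m$ and $\varrho=\sqrt{1-\delta}$. In $k$ mutually orthogonal planes choose unit vectors $e_i$, $i\in\mathbb Z$, with

$$e_{i+2k}=e_i,\qquad e_i^{\mathrm T}e_{i+k}=-\varrho^k,\qquad e_i\perp e_j\ \text{ for } i\not\equiv j \pmod k .$$

With the sequence of Lemma 4 define

$$z_n=\sum_{l\ge n}\varrho^le_l,\qquad g_n=\varrho^n\sum_{i=0}^{k-1}a_ie_{n-i}.$$

Summing geometric series gives

$$z_n^{\mathrm T}e_{n+j}=\varrho^{n+j}\quad(0\le j<k),\qquad z_n^{\mathrm T}e_{n+j}=0\quad(-k\le j<0). \tag{4.10}$$

Hence $|z_n|^2=\varrho^{2n}+|z_{n+1}|^2$, and so $|z_n|^2=\varrho^{2n}/\delta$.

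Suppose that $\mathcal A_k$ is at $z_n$, that the gradient there is $g_n$, and that its last displacements were along $e_{n-1},\dots,e_{n-k+1}$. Since $a_0\neq0$, it searches the span of $e_n,\dots,e_{n-k+1}$. By (4.10) it moves to $z_{n+1}$.

By shift invariance, $u_i^{\mathrm T}y_j=\varrho^{i+j}\Gamma_{i-j}$, where $\Gamma$ has period $2k$ and

$$\Gamma_l=\varrho^l\big(g_0^{\mathrm T}z_{-l}-g_0^{\mathrm T}g_{-l}-\varepsilon z_0^{\mathrm T}z_{-l}+\varepsilon z_0^{\mathrm T}g_{-l}\big).$$

Let $\kappa\to\infty$ with $0\le l<2k$. We have $g_0^{\mathrm T}z_1=0$ and $g_0^{\mathrm T}e_{-i}\to a_i$ for every $i$. The four terms in the bracket, taken without their signs, therefore tend to $a_0+\dots+a_l$, $R_l$, $m$ and $0$. Thus $\Gamma_l\to P_l-m$.

For large $\kappa$, Lemma 4 gives $\Gamma_0>0$ and $\Gamma_l\le\Gamma_0$ for all $l$. Since $2\varrho^{i+j}\le\varrho^{2i}+\varrho^{2j}$, the pairs $(z_n,g_n)$, $n\ge0$, satisfy (4.7). Also $|g_n|\le|z_n|$.

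*The initial segment.* Let $\eta>0$ be small and $\varepsilon\le\eta$. Rescale the cycle so that $|z_0|=\eta^2$. The vectors $e_{-1},\dots,e_{-k}$ are orthonormal and orthogonal to $z_0$. Add the points

$$z_l'=z_0+\sum_{i=1}^l\eta^{1-i}e_{-i}\qquad(1\le l\le k),$$

$$z_j''=z_0+e_{-1}-\frac{e_{-1}+\eta\,(e_{-j-1}+\dots+e_{-k})}{1+(k-j)\eta^2}\qquad(1\le j<k),$$

with the gradients

$$g_1'=\tfrac12\big(e_{-1}+\eta\,(e_{-2}+\dots+e_{-k})\big),\qquad g_l'=\tfrac12\eta^{1-l}e_{-l}\quad(l\ge2),\qquad g_j''=\tfrac12z_j''.$$

Below, the implied constants depend only on $k$. At each added point $z$, both $u$ and $y$ equal $\frac12z+O(\eta|z|)$. So for two added points $z,\bar z$,

$$u^{\mathrm T}y+\bar u^{\mathrm T}\bar y-2u^{\mathrm T}\bar y=\tfrac14|z-\bar z|^2+O(\eta)\,(|z|^2+|\bar z|^2).$$

We have $|z_l'|=\eta^{1-l}(1+O(\eta))$ and $z_j''=-\eta(e_{-j-1}+\dots+e_{-k})+O(\eta^2)$. For small $\eta$, distinct added points therefore satisfy $|z-\bar z|\ge\max(|z|,|\bar z|)/(2\sqrt k)$, and the displayed expression is positive.

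For an added point $z$ and a point of the cycle, the mixed products are $O(\eta)|z|^2$, while $u^{\mathrm T}y=(\frac14+O(\eta))|z|^2$. Hence (4.7) holds for the whole family with some $\eta=\eta(k)$, and Lemma 3 provides $J$.

Start at $z_k'$. Each $\mathcal A_j$ with $j\le k$ passes through $z_{k-1}',\dots,z_1'$. At $z_1'$ it searches the span of $g_1',e_{-2},\dots,e_{-j}$. If $j<k$, it moves to $z_j''$. There the gradient is parallel to the deviation, so the next point is $0$. If $j=k$, it moves to $z_0$ and then follows the cycle. As $|z_k'|^2\le2\eta^{2-2k}$, we may take $\beta_k=\eta^{2k+2}/2$, q.e.d.

## 5. COMPARISON OF THE WORST-CASE CONVERGENCE SPEEDS

For the one-step algorithm on quadratic functionals,

$$\theta_1=1-\frac1{(1+\sigma^2)K}. \tag{5.1}$$

The upper bound follows from (3.2) and (3.3). For equality, repeat at every step the case $n=0$ of Lemma 2 with $h=h^*$ and $Y_0=\sigma^2K$. This is admissible, since $1-2\omega_iD>0$. For $\sigma=0$, (5.1) is the classical factor $((\kappa-1)/(\kappa+1))^2$. It then holds on all of $\mathcal F_\kappa$, because (4.2) implies $W_n\le K$.

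By (3.1), $(1+\sigma^2)K=1+(1+\tau^2)Z^*$ and $\tau<1/(1+\sigma^2)$. Combining these facts with Theorems 1 to 4 gives the comparison.

**Theorem 5.** a) On the quadratic functionals in $\mathcal F_\kappa$ with noise of level $\sigma$, for all $\kappa>1$ and $\sigma>0$,

$$\theta_2=\frac{K-1}{K-1+\tau(1+\tau)},\qquad G_2=1+\tau^2\theta_2<1+\frac1{(1+\sigma^2)^2}.$$

b) On $\mathcal F_\kappa$ with exact gradients, for every fixed $k\ge2$,

$$\lim_{\kappa\to\infty}G_k=\frac1{4m_k}.$$

For $k=2$ we have $m_2(\alpha)=(1+\alpha^2)/(4+4\alpha)$, with minimum $(\sqrt2-1)/2$. The numbers $m_k$ decrease with $k$, and in the limit the minimum in (4.3) is at $\alpha=1/\sqrt3$. The limiting gains are:

| $k$ | $2$ | $3$ | $k\to\infty$ |
|---|---|---|---|
| $1/(4m_k)$ | $(1+\sqrt2)/2=1.207\ldots$ | $1.291\ldots$ | $1.317\ldots$ |

Part a) exhibits a discontinuity at zero noise. Without noise, $1-\theta_2$ is of order $1/\sqrt\kappa$. As $\sigma\downarrow0$, however, $\theta_2$ tends to $(K-1)/(K+1)=1-8/\kappa+O(\kappa^{-2})$. This is the factor of the Chebyshev polynomial of degree two, which also appears in the upper bound of Golub and Ye [10] for inexact preconditioning. Under arbitrarily weak noise, the algorithm is thus no faster in the worst case than the noiseless algorithm restarted after every second step.

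The advantage found in [1] therefore persists over a whole run in both settings, but it is small. By Theorem 4 it does not hold problem by problem: the one-step algorithm may finish in three steps where the two-step algorithm is almost as slow as it can be. The limitation comes from the stepwise use of (1.2). Constant coefficients attain the limiting gain 4 on $\mathcal F_\kappa$ [5], and a Nesterov-type algorithm attains the factor $1-1/((1+\sigma^2)\sqrt\kappa)$ under (2.1) [15].

Our theorems do not cover other rules for $r_1[n]$, including the sign rule of [1]. With noise, the exact gain remains open for $k\ge3$, for nonquadratic functionals, and for conditionally optimal coefficients.

## REFERENCES

[1] K. Fritzsch: On the Acceleration of Adaptation Processes by Two-Step Principles. Kybernetika *13* (1977), No. 4.

[2] A. E. Albert, L. A. Gardner: Stochastic Approximation and Nonlinear Regression. MIT Press, Cambridge (Mass.) 1967.

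[3] B. Goujaud, A. Taylor, A. Dieuleveut: Quadratic Minimization: from Conjugate Gradient to an Adaptive Heavy-Ball Method with Polyak Step-Sizes. arXiv:2210.06367 (2022).

[4] B. Goujaud, A. Taylor, A. Dieuleveut: Provable Non-Accelerations of the Heavy-Ball Method. arXiv:2307.11291 (2023).

[5] M. Hernanz: The Optimal Rate Constant of Heavy-Ball Momentum on Smooth Strongly Convex Functions. arXiv:2611.12310 (2026).

[6] I. Kuruzov, I. Dorofeev, A. Gasnikov: Forgetting Matters: When Subspace Optimization Accelerates without the Strong Convexity Parameter. arXiv:2611.00727 (2026).

[7] Y. Wu, M. Ren, R. Liao, R. Grosse: Understanding Short-Horizon Bias in Stochastic Meta-Optimization. ICLR 2018.

[8] R. Kidambi, P. Netrapalli, P. Jain, S. M. Kakade: On the Insufficiency of Existing Momentum Schemes for Stochastic Optimization. ICLR 2018.

[9] H. Crowder, P. Wolfe: Linear Convergence of the Conjugate Gradient Method. IBM J. Res. Develop. *16* (1972), 431–433.

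[10] G. H. Golub, Q. Ye: Inexact Preconditioned Conjugate Gradient Method with Inner-Outer Iteration. SIAM J. Sci. Comput. *21* (1999), 1305–1320.

[11] A. V. Knyazev, I. Lashuk: Steepest Descent and Conjugate Gradient Methods with Variable Preconditioning. SIAM J. Matrix Anal. Appl. *29* (2007), 1267–1280.

[12] Yu. Nesterov: Introductory Lectures on Convex Optimization. Kluwer, Boston 2004.

[13] L. Lessard, B. Recht, A. Packard: Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints. SIAM J. Optim. *26* (2016), 57–95.

[14] A. B. Taylor, J. M. Hendrickx, F. Glineur: Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods. Math. Programming *161* (2017), 307–345.

[15] S. Vaswani, F. Bach, M. Schmidt: Fast and Faster Convergence of SGD for Over-Parameterized Models and an Accelerated Perceptron. AISTATS 2019.
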